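# Near-Optimal Estimation of Multiple-Set Aggregates from Partially Classified Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

*Coordinated bottom-k sketches of a collection of sets are used to estimate the weight of the keys that satisfy a predicate on attributes and set memberships. Cohen and Kaplan proved that their SCS estimator dominates the union-sketch estimator for every predicate, and that their LCS estimator, which uses all sampled keys, is tighter still for selections from a union. For other predicates they drop the sampled keys whose memberships are only partly known.*

*We determine how much these keys are worth. We first extend the dominance theorem for the LCS to all predicates. Our main result, for priority sketches with arbitrary weights and for all unweighted bottom-k sketches, is an estimator that also uses keys on which the predicate cannot be evaluated. It is exactly unbiased and has zero covariances. Its variance is at most $1+\varepsilon$ times that of SCS on every query and data set, and can be smaller by an arbitrarily large factor. We bound this variance by an explicit quantity and prove a lower bound, over resamples of the data, that matches it to first order for every unbiased estimator. The factor $1+\varepsilon$, a second-order additive term, and the use of negative adjusted weights are each shown to be necessary.*

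## 1. Introduction

We study a collection of $t$ sets over a ground set of weighted keys, where each set is summarized by its $k$ keys of smallest random rank and all sets use the same ranks. A query asks for the total weight of the keys that satisfy a predicate, such as "in $A$ and in $B$" or "in at least two of $A,B,C$, and located in Europe."

Cohen and Kaplan [6] gave two unbiased estimators for such queries, based on the *short* and the *long combination of sketches* (SCS and LCS). Their main result (Lemmas 4.1–4.5 there) is that both have zero covariances between keys and that
$$\mathrm{VAR}[\mathrm{LCS}]\le \mathrm{VAR}[\mathrm{SCS}]\le \mathrm{VAR}[\text{union-sketch}].$$
The LCS estimator applies only to attribute-based selections from a union. All other queries use the SCS, which samples at the rate of the heaviest set.

The loss can be large. Suppose that we count the customers of a small shop who also buy from a large chain. The shop's sketch holds $k$ of its customers, but the chain's sketch classifies only a few of them, and the SCS keeps only those. If nearly all of the classified customers buy from the chain, the error comes mostly from uncertainty about the size of the shop. The dropped keys measure that size well. Later per-key estimators [7, 8, 4] do not recover this information, since they assign zero to a key that might fail the predicate.

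**Our contributions.** We give estimators for all predicates that use the same sketches as [6], and we show that the second of them is optimal to first order.

**Certificate estimator.** In Section 4 we give positive adjusted weight to each key whose known memberships imply the predicate. This estimator, CERT, has zero covariances, dominates SCS for all predicates and data sets, and equals LCS on selections from a union.

**Pilot estimator.** Section 5 contains the main result. The estimator PIL uses a small part of the sample to learn how often each partial membership pattern satisfies the predicate. It is exactly unbiased, has zero covariances, and on every data set satisfies
$$\mathrm{VAR}[\mathrm{PIL}]\le\min\Big\{(1+\varepsilon)\,\mathrm{VAR}[\mathrm{CERT}],\ \ (1+\varepsilon)V_{k-\Delta}+\frac{15(d+1)W^2}{\varepsilon^2k^2}\Big\}.$$
Here $W$ is the weight of the union, $\Delta=2\sqrt{k\ln(2tk)}$, and $V_k$ is an explicit benchmark, typically of order $W^2/k$. The parameter $d$ counts undecided patterns. It is at most 1 for the intersection of any number of sets.

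**Optimality.** In Section 6 we show that every unbiased estimator, of any form, has average variance at least about $V_{k+o(k)}$ over resamples of the data. In Section 7 we show that the concessions made by PIL cannot be avoided. Section 8 evaluates the benchmark for distinct counts. For an intersection in which the smaller set is 20 times smaller than the larger and 95% contained in it, the variance of SCS is more than ten times the benchmark.

## 2. Preliminaries

**Data and queries.** The ground set $I$ is finite and the relevant sets are $\mathcal S=\{A_1,\dots,A_t\}$, with union $U$. Key $i$ has a weight $w_i>0$, a membership vector $x_i\in\{0,1\}^{\mathcal S}$, and a *type* $z_i$ computed from its attributes and weight. A predicate is a function $P(z,x)\in\{0,1\}$ with $P(z,0)=0$. Any choice of types that determines the attribute-based conditions is allowed, so one type suffices when there are no such conditions. We write
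$$f_i=P(z_i,x_i),\qquad J=\{i: f_i=1\},\qquad W=w(U).$$
The goal is to estimate $w(J)$.

**Sketches.** Keys have independent ranks $r_i$ with distribution functions $F_i$. Priority (PRI) ranks have $F_i(s)=\min\{1,w_is\}$ [10], and WS ranks have $F_i(s)=1-e^{-w_is}$. With equal weights, any continuous rank distribution can be transformed to PRI ranks. Let $r_j(A)$ be the $j$th smallest rank in $A$, or $\infty$ if $|A|<j$. The sketch of $A$ consists of the threshold $\tau_A=r_{k+1}(A)$ and the keys of $A$ of smaller rank, with their ranks, weights and types. We assume $k\ge2$ and put $\tau=\min_{A\in\mathcal S}\tau_A$.

**Adjusted weights.** An adjusted weight $a(i)$ is computed from the sketches and is zero for unsampled keys. We include the predicate in it, so *unbiased* means $\mathrm E[a(i)]=w_if_i$. The estimate of $w(J)$ is $a(I)=\sum_i a(i)$. The estimators of [6] set $a(i)=w_if_i/F_i(\theta)$ if $r_i<\theta$ and $a(i)=0$ otherwise. They use $\theta=r_{k+1}(U)$ for the union-sketch, $\theta=\tau$ for SCS, and $\theta=\max_{A\ni i}\tau_A$ for LCS.

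**Random data sets.** In a *random data set* the weights and types are fixed, and the vectors $x_i$ are independent of each other and of the ranks. A fixed data set is a special case. VAR denotes variance over the ranks for fixed data, and $\overline{\mathrm{VAR}}$ is its average over the data.

## 3. Partial membership in the long combination

For a *level* $s>0$ let
$$B(s)=\{i\in U: r_i\le s\},\qquad N_A(s)=|A\cap B(s)|,\qquad T(s)=\{A\in\mathcal S: N_A(s)\le k\}.$$
Thus $T(s)=\{A:\tau_A>s\}$. This family is a function of $B(s)$, shrinks as $s$ grows, and equals $\mathcal S$ for $s<\tau$. If $r_i\le s$, the sketches reveal the restriction $x_i|T(s)$.

For $T\subseteq\mathcal S$, a *$T$-cell* is a pair $(z,y)$ with $y\in\{0,1\}^T$. The cell of key $i$ at level $s$ is $(z_i,x_i|T(s))$. A cell is

- *positive* if $P(z,x)=1$ for all $x$ extending $y$;
- *negative* if $P(z,x)=0$ for all such $x$;
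- *blank* if $y=0$;
- *open* if it is none of these.

A blank cell is never positive. An unsampled key is in a blank cell at all levels $s\ge r_i$.

Let $d$ be the maximum, over $T$, of the number of open $T$-cells that contain a key of $J$. Selections from a union have $d=0$. Selections from an intersection, with types "selected" and "not selected," have $d\le1$. In general $d$ is at most $2^t$ times the number of types.

**Adjusted weights from guesses.** Suppose that at each level $s\ge r_i$ we form a guess $H_i(s)$ of $f_i$. Define
$$a(i)=w_i\left[\frac{H_i(r_i)}{F_i(r_i)}-\int_{r_i}^\infty H_i(s)\frac{dF_i(s)}{F_i(s)^2}\right].\tag{1}$$
This is the formula of Cohen's L\* estimator [4], with an arbitrary guess in place of a lower bound. A constant guess $h$ gives $a(i)=w_ih$. Hence $a(i)-w_if_i$ is given by the same formula, applied to the error $H_i-f_i$. The next lemma handles the dependence of the guesses on the ranks.

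LEMMA 3.1. *Consider finitely many keys with independent PRI or WS ranks, and let $B(s)$ be the set of keys of rank at most $s$. For each $i$, let $e_i(s)$ be a bounded measurable function of $(s,B(s))$ that vanishes when $|B(s)|\le2$. Then the variables*
$$Z_i=\frac{e_i(r_i)}{F_i(r_i)}-\int_{r_i}^\infty e_i(s)\frac{dF_i(s)}{F_i(s)^2}$$
*have mean zero, are pairwise uncorrelated, and satisfy*
$$\mathrm E[Z_i^2]=\int_0^\infty \mathrm E\big[\mathbf 1\{r_i\le s\}\,e_i(s)^2\big]\frac{dF_i(s)}{F_i(s)^3}.\tag{2}$$

PROOF. Let $s$ decrease from $\infty$ to $0$, revealing each rank when $s$ reaches it. In the time scale $1/s$, the variables $1/r_i$ are independent continuous lifetimes. The set $B(s)$ is the set at risk, so it is predictable. The processes
$$M_i(s)=\mathbf 1\{r_i\ge s\}-\int_s^\infty\mathbf 1\{r_i\le v\}\frac{dF_i(v)}{F_i(v)}$$
are compensated counting processes, with continuous compensators and no common jumps.

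We use the standard isometry for such processes [1, Ch. II]. If the square of each predictable integrand has finite expected integral against the compensator, then the integrals against the $M_i$ have mean zero, are uncorrelated for different $i$, and have these expected integrals as second moments.

Here $Z_i$ is the integral of $e_i/F_i$ against $M_i$, and the expected integral is the right side of (2). It is finite: a nonzero integrand requires $i$ and two other keys to lie in $B(s)$, which has probability $O(F_i(s)^3)$. □

**The benchmark.** For a random data set with PRI ranks, let
$$\lambda_A(s)=\mathrm E[N_A(s)],\qquad T_\nu(s)=\{A:\lambda_A(s)\le\nu\}.$$
Call key $i$ *light at $s$* if $w_is<1$. Define
$$R(T,s)=\min_h\sum_{i\text{ light at }s}w_i\,\mathrm E\big(f_i-h(z_i,x_i|T)\big)^2,\qquad V_\nu=\int_0^\infty R(T_\nu(s),s)\,\frac{ds}{s^2}.\tag{3}$$
The minimum is over real functions $h$ on $T$-cells that vanish on blank cells. Thus $R(T,s)$ is the least-squares error of predicting the predicate from the sets in $T$. It cannot increase when $T$ grows, so $V_\nu$ is nonincreasing in $\nu$.

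## 4. Certificate estimator

> CERT **adjusted weights** $a^{(\mathrm{CERT})}(i)$:
> - If the cell of $i$ at level $r_i$ is not positive, assign 0.
> - Otherwise let $\tau_i$ be the supremum of the levels at which the cell of $i$ is positive, and assign $w_i/F_i(\tau_i)$.

For fixed thresholds this is the L\* estimate of a Boolean function [4]. The next theorem concerns the dependent thresholds of bottom-$k$ sketches.

THEOREM 4.1. *For PRI or WS ranks, every predicate and every data set, the CERT adjusted weights are nonnegative, unbiased and pairwise uncorrelated. For all $K\subseteq I$,*
$$\mathrm{VAR}[a^{(\mathrm{CERT})}(K)]\le\mathrm{VAR}[a^{(\mathrm{SCS})}(K)].$$
*For attribute-based selections from $U$, CERT equals LCS.*

PROOF. CERT is (1) with $H_i(s)$ the indicator that the cell of $i$ at level $s$ is positive. SCS is (1) with $H_i(s)=f_i\mathbf 1\{T(s)=\mathcal S\}$. In both cases $e_i=H_i-f_i$ is a function of $B(s)$ that vanishes when $|B(s)|\le k$, so Lemma 3.1 applies. Pointwise, $e_i^2$ for CERT is at most $e_i^2$ for SCS, and the inequality follows from (2).

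In a selection from $U$, the cell of a selected key is positive exactly when the key belongs to some $A\in T(s)$. Hence $\tau_i=\max_{A\ni i}\tau_A$. □

From here on the ranks are PRI. Let $L(s)$ be the set of keys of $B(s)$ that are light at $s$, and let $C(s)$ be the number of keys of $J\cap L(s)$ whose cell is not positive. Then (2) gives
$$\mathrm{VAR}[a^{(\mathrm{CERT})}(I)]=\int_0^\infty \mathrm E[C(s)]\,\frac{ds}{s^3}.\tag{4}$$

## 5. Pilot estimator

CERT guesses 0 on open cells. We now learn a better guess. The parameters are an integer $\ell$ with $2\le\ell\le k-2$ and a real $b\ge1$. If $|U|\le k$ the sketches contain all the data and we assign $w_if_i$. We therefore assume $|U|>k$ in the definition and in Lemmas 5.1–5.4.

> PIL **adjusted weights** $a^{(\mathrm{PIL})}(i)$:
> - The *pilot* $Q$ consists of the $\ell$ keys of $U$ of smallest rank. Let $\sigma=r_\ell(U)$. For $i\in Q$ assign $w_if_i$.
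> - For $i\in U\setminus Q$ and $s\ge r_i$, let $H_i(s)=1$ if the cell of $i$ at level $s$ is positive, and $H_i(s)=0$ if it is negative or blank.
> - If the cell is open, let $H_i(s)=X/(q+b)$. Here $q$ is the number of pilot keys that lie in this cell and are light at $s$, and $X$ is the number of these that satisfy $P$.
> - For $i\in U\setminus Q$ assign
> $$(1-w_i\sigma)\left[\frac{H_i(r_i)}{r_i-\sigma}-\int_{r_i}^{1/w_i}\frac{H_i(s)\,ds}{(s-\sigma)^2}\right].\tag{5}$$

**Computing the estimate.** Pilot keys have rank below $\tau$, so all their memberships are known. Unsampled keys get 0. The guess $H_i$ changes only at the thresholds and at the inverse weights of pilot keys, so the integral is a sum of at most $t+\ell+1$ elementary terms. Classifying a cell is immediate for unions, intersections and "at least $j$ of the sets," and takes at most $2^t$ evaluations of $P$ in general. The adjusted weights depend on $P$ and may be negative.

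### 5.1 Unbiasedness and covariances

LEMMA 5.1. *The PIL adjusted weights are unbiased and pairwise uncorrelated, and*
$$\mathrm{VAR}[a^{(\mathrm{PIL})}(I)]\le\int_0^\infty\mathrm E\Big[\frac{\mathbf 1\{s\ge\tau\}}{(s-\sigma)^3}\sum_{i\in L(s)\setminus Q}(f_i-H_i(s))^2\Big]ds.\tag{6}$$

PROOF. Condition on $Q$ and its ranks. The shifted ranks $r_i-\sigma$, for $i\in U\setminus Q$, are then independent and uniform on $(0,1/w_i-\sigma)$. These are PRI ranks, with distribution functions $G_i(u)=\min\{1,w_iu/(1-w_i\sigma)\}$, and (5) is (1) for the shifted ranks with $G_i$ in place of $F_i$.

The error $H_i(s)-f_i$ is a function of $s$ and $B(s)\setminus Q$. It vanishes for $s<\tau$, and in particular when $|B(s)\setminus Q|\le2$. By Lemma 3.1 the adjusted weights have conditional means $w_if_i$ and zero conditional covariances. The conditional means are constants, so both properties hold unconditionally.

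Finally, $w_i^2\,dG_i/G_i^3=(1-w_i\sigma)^2(s-\sigma)^{-3}ds$ for $s<1/w_i$, and it is zero for larger $s$. Summing (2) over the keys and averaging over the pilot gives (6). □

### 5.2 Variance at one level

Fix $s$ and condition on a value of $B(s)$ for which $s\ge\tau$. Write $\mathrm E_s$ for this conditional expectation. The cells and $L(s)$ are now fixed, and $|B(s)|\ge k+1$. The ranks of the keys in $B(s)$ are independent and uniform on $(0,\min\{s,1/w_i\})$. In particular, the keys of $L(s)$ have exchangeable ranks.

The ratio $\sigma/s$ is stochastically at most the $\ell$th smallest of $k+1$ uniform variables, which is $\mathrm{Beta}(\ell,k+2-\ell)$. Therefore
$$\mathrm E_s[(s-\sigma)^{-3}]\le\kappa s^{-3},\qquad\text{where }\kappa=\prod_{j=k-1}^{k+1}\frac{j}{j-\ell}.\tag{7}$$

Let $c\neq\emptyset$ be the set of keys of $L(s)$ in one open cell. Put
$$n=|c|,\qquad m=|c\cap J|/n,\qquad v=m(1-m),\qquad q=|c\cap Q|,$$
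and let $D_c=\sum_{i\in c\setminus Q}(f_i-H_i(s))^2$. Note that $D_c=0$ if $m=0$.

LEMMA 5.2.
$$\mathrm E_s[D_c\mid\sigma,q]\le\min\Big\{\Big(1+\frac1{4b}\Big)nm,\ \ nv+b\,\frac{n-q}{q+1}\Big\}.$$

PROOF. By exchangeability, given $\sigma$ and $q$, the set $c\cap Q$ is a uniformly random $q$-subset of $c$. We claim that
$$\mathrm E_s[D_c\mid\sigma,q]\le nv+(n-q)\frac{vq+m^2b^2}{(q+b)^2}.\tag{8}$$
For $q=0$ both sides equal $nm$, and for $q=n$ the left side is 0. Otherwise let $j$ be a uniformly random key of $c\setminus Q$. Sampling without replacement gives
$$\mathrm E X=qm,\qquad \mathrm{Var}\,X\le qv,\qquad \mathrm{Cov}(f_j,X)=-\frac{qv}{n-1}.$$
Hence
$$\mathrm E\Big(f_j-\frac X{q+b}\Big)^2\le v+\frac{2qv}{(n-1)(q+b)}+\frac{vq+m^2b^2}{(q+b)^2}.$$
Multiply by $n-q$. Since $n-q\le n-1$ and $q+b\ge2$, the first two terms contribute at most $(n-q)v+qv=nv$. This proves (8).

The fraction in (8) is at most $v/(4b)+m^2$. With $v+m^2=m$, this gives the first bound. The fraction is also at most $b/(q+b)\le b/(q+1)$, which gives the second. □

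The term $b(n-q)/(q+1)$ is the cost of learning the cell. We show that its expectation is bounded independently of the size of the cell. Let $\sigma'=r_{\ell+1}(U)$.

LEMMA 5.3.
$$\mathrm E_s\Big[\frac{n-q}{(q+1)(s-\sigma)^3}\Big]\le\mathrm E_s\Big[\frac1{\sigma'(s-\sigma')^2}\Big].$$

PROOF. For $i\in c$, let $\sigma_i=r_\ell(U\setminus\{i\})$, and let $q_i$ be the number of keys of $c$ among the $\ell$ lowest-ranked keys of $U\setminus\{i\}$. The pair $(\sigma_i,q_i)$ is independent of $r_i$, which is uniform on $(0,s)$. We have $i\notin Q$ exactly when $r_i>\sigma_i$, and then $(\sigma,q)=(\sigma_i,q_i)$. So the left side equals
$$\sum_{i\in c}\mathrm E_s\Big[\frac{1-\sigma_i/s}{(q_i+1)(s-\sigma_i)^3}\Big]=\sum_{i\in c}\mathrm E_s\Big[\frac{\mathbf 1\{r_i<\sigma_i\}}{(q_i+1)\,\sigma_i(s-\sigma_i)^2}\Big].$$
The event $r_i<\sigma_i$ holds exactly for the $q$ keys of $c\cap Q$. For each of them, $\sigma_i=\sigma'$ and $q_i+1\ge q$. □

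### 5.3 Summing over levels

LEMMA 5.4.
$$\mathrm E\int_\tau^\infty\frac{ds}{\sigma'(s-\sigma')^2}\le\frac{W^2}{\ell(k-\ell-1)}.$$

PROOF. Let $\xi=r_{k+1}(U)\le\tau$. The integral is at most
$$\frac1{\sigma'(\xi-\sigma')}=\frac1{\sigma'\xi}+\frac1{\xi^2(1-\sigma'/\xi)}.$$

For $j\in\{\ell,k\}$, let $a_j(i)$ be (1) with the guess $\mathbf 1\{|B(s)|\le j\}$. It is at least $1/r_{j+1}(U)$ on the $j$ lowest-ranked keys of $U$, and is zero on the others. Lemma 3.1, applied to the guesses minus 1, gives $\mathrm E[a_j(i)a_k(i')]=w_iw_{i'}$ for $i\ne i'$. Summing over ordered pairs yields
$$\mathrm E\frac1{\sigma'\xi}\le\frac{W^2}{\ell(k-1)},\qquad \mathrm E\frac1{\xi^2}\le\frac{W^2}{k(k-1)}.$$

Given $\xi$ and the set of $k$ keys below it, $\sigma'/\xi$ is stochastically at most $\mathrm{Beta}(\ell+1,k-\ell)$. The conditional mean of $(1-\sigma'/\xi)^{-1}$ is therefore at most $k/(k-\ell-1)$. The total is at most
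$$\frac{W^2}{k-1}\Big(\frac1\ell+\frac1{k-\ell-1}\Big)=\frac{W^2}{\ell(k-\ell-1)}.\qquad\square$$

Next we compare the terms $nv$ with the benchmark. Let
$$\tilde R(s)=\min_h\sum_{i\in L(s)}\big(f_i-h(z_i,x_i|T(s))\big)^2,$$
where $h$ vanishes on blank cells. This equals the sum of $nv$ over the open cells, plus the number of keys of $J\cap L(s)$ in blank cells. For $\omega\ge1$ put
$$\Delta_\omega(k)=2\sqrt{k\ln(2tk\omega)}.$$

LEMMA 5.5. *Let $k\ge16$ and $\Delta=\Delta_1(k)<k$. For every random data set,*
$$\int_0^\infty\mathrm E[\tilde R(s)]\,\frac{ds}{s^3}\le V_{k-\Delta}+\frac{(\mathrm EW)^2}{k(k-1)}.$$

PROOF. Let $\nu=k-\Delta$. On the event $T_\nu(s)\subseteq T(s)$, the minimizer in the definition of $R(T_\nu(s),s)$ is a candidate for $\tilde R(s)$. A light key has rank at most $s$ with probability $w_is$. So this event contributes at most $sR(T_\nu(s),s)$ to $\mathrm E\tilde R(s)$, and at most $V_\nu$ to the integral.

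Otherwise $N_A(s)\ge k+1$ for some $A\in T_\nu(s)$, and we use $\tilde R(s)\le|L(s)|$. By independence between keys,
$$\mathrm E\big[|L(s)|\,\mathbf 1\{N_A(s)\ge k+1\}\big]\le s\,\mathrm EW\cdot\Pr[N_A(s)\ge k].$$
Counting ordered pairs of keys in $A\cap B(s)$ gives
$$k(k-1)\Pr[N_A(s)\ge k]\le\lambda_A(s)^2\Pr[N_A(s)\ge k-2].$$
Here $\lambda_A(s)\le s\,\mathrm EW$. Also $\lambda_A(s)\le k-\Delta$, so Bernstein's inequality and $\Delta\ge8$ give
$$\Pr[N_A(s)\ge k-2]\le e^{-(\Delta-2)^2/(2k)}\le\frac1{2tk}.$$
After summing over $A$, the contribution to the integral is at most
$$\frac{\mathrm EW}{2k}\int_0^\infty\min\Big\{1,\frac{(s\,\mathrm EW)^2}{k(k-1)}\Big\}\frac{ds}{s^2}=\frac{(\mathrm EW)^2}{k\sqrt{k(k-1)}}.\qquad\square$$

THEOREM 5.6. *Let $0<\varepsilon\le1$ and $k\ge16/\varepsilon$, and take $\ell=\lfloor\varepsilon k/8\rfloor$ and $b=1/\varepsilon$. For PRI sketches with arbitrary weights and for every predicate:*

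*(a) The PIL adjusted weights are unbiased and pairwise uncorrelated.*

*(b) On every data set,*
$$\mathrm{VAR}[a^{(\mathrm{PIL})}(I)]\le(1+\varepsilon)\mathrm{VAR}[a^{(\mathrm{CERT})}(I)]\le(1+\varepsilon)\mathrm{VAR}[a^{(\mathrm{SCS})}(I)].$$

*(c) If $\Delta=\Delta_1(k)<k$, then on every fixed or random data set,*
$$\overline{\mathrm{VAR}}[a^{(\mathrm{PIL})}(I)]\le(1+\varepsilon)V_{k-\Delta}+\frac{15\,\mathrm E[(d+1)W^2]}{\varepsilon^2k^2}.$$

PROOF. Part (a) is Lemma 5.1. Since $\ell/(k-1)\le2\varepsilon/15$, convexity gives
$$\kappa\le(1-2\varepsilon/15)^{-3}\le1+0.54\varepsilon,$$
and so $\kappa(1+\varepsilon/4)\le1+\varepsilon$.

In the sum in (6), positive and negative cells contribute nothing. A blank cell contributes at most its number of keys in $J\cap L(s)$. The first bound of Lemma 5.2, together with (7), bounds the integrand of (6) by $\kappa(1+\varepsilon/4)\,\mathrm E[C(s)]/s^3$. Now (4) and Theorem 4.1 give (b).

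For (c), apply the second bound of Lemma 5.2 to the open cells with $m>0$. There are at most $d$ of them. By (7) and Lemmas 5.3 and 5.4, every fixed data set satisfies
$$\mathrm{VAR}[a^{(\mathrm{PIL})}(I)]\le\kappa\int_0^\infty\mathrm E[\tilde R(s)]\frac{ds}{s^3}+\frac{b\,d\,W^2}{\ell(k-\ell-1)}.$$
Average over the data and apply Lemma 5.5. The stated constant follows from $\ell\ge\varepsilon k/12$, $k-\ell-1\ge13k/16$, and $\kappa/(k(k-1))\le2/k^2$. □

## 6. A lower bound for all unbiased estimators

In this section an *estimator* $g$ is any function of the sketches, the identities of the sampled keys, and the ranks of all keys in $I$. It is unbiased if its mean is $w(J)$ for every assignment of memberships. It need not be a sum over keys.

Such an estimator can have zero variance on any one chosen data set: subtract from SCS the error that SCS would make on that data set under the same ranks. A lower bound must therefore involve several data sets. Following Godambe and Joshi [11], we average over a random one.

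Fix an order $A_1,\dots,A_t$ of the sets, and let
$$\delta_{ij}=\mathrm E[f_i\mid x_{i1},\dots,x_{ij}]-\mathrm E[f_i\mid x_{i1},\dots,x_{i,j-1}].$$
Let $\mathcal E_{ij}$ be the event that, for some $l\ge j$, at most $k$ keys of $A_l$ have rank below $r_i$. Let $\pi_{ij}=\Pr[\mathcal E_{ij}]>0$.

LEMMA 6.1. *For every random data set and every unbiased estimator $g$,*
$$\overline{\mathrm{VAR}}[g]\ge\sum_{i,j}w_i^2\Big(\frac1{\pi_{ij}}-1\Big)\mathrm E[\delta_{ij}^2].$$

PROOF. We may assume $\mathrm E g^2<\infty$. Put
$$Y=\sum_{i,j}\frac{w_i}{\pi_{ij}}\delta_{ij}\mathbf 1_{\mathcal E_{ij}},\qquad Y_0=\sum_{i,j}\frac{w_i}{\pi_{ij}}\delta_{ij},\qquad\Gamma=\sum_{i,j}\frac{w_i^2}{\pi_{ij}}\mathrm E[\delta_{ij}^2].$$
Given the ranks, reveal the bits $x_{ij}$ in lexicographic order of $(r_i,j)$. The event $\mathcal E_{ij}$ is decided before any bit of $x_i$ is revealed, and it is independent of $x_i$. The terms of $Y$ are thus martingale differences, so $\mathrm EY=0$ and $\mathrm EY^2=\Gamma$.

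Now condition on the ranks, the vectors of all keys other than $i$, and $x_{i1},\dots,x_{i,j-1}$. If $\mathcal E_{ij}$ fails, the remaining bits of $x_i$ affect no sketch, so $g$ is determined, while $\delta_{ij}$ has conditional mean zero. Hence $\mathrm E[g\,\delta_{ij}(1-\mathbf 1_{\mathcal E_{ij}})]=0$. It follows that
$$\mathrm E[gY]=\mathrm E[gY_0]=\mathrm E[w(J)Y_0]=\Gamma.$$
The second equality uses unbiasedness. The third uses the orthogonal expansion $w(J)-\mathrm Ew(J)=\sum_{i,j} w_i\delta_{ij}$.

By Cauchy–Schwarz, the variance of $g$ over both data and ranks is at least $\Gamma$. That variance equals $\overline{\mathrm{VAR}}[g]+\sum_{i,j}w_i^2\mathrm E[\delta_{ij}^2]$. □

Call a random data set *homogeneous* if keys of the same type have identically distributed membership vectors. Their weights may differ. Call it *$\rho$-sparse* if $\Pr[x_i\ne0]\le\rho$ for all $i$, where $\rho<1$. Small $\rho$ describes sets that occupy a small part of the identifier space. Let $\omega=\max_iw_i/\min_iw_i$.

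THEOREM 6.2. *Suppose $\Delta=\Delta_\omega(k)\le k/2$. For every predicate, every homogeneous $\rho$-sparse random data set, and every unbiased estimator $g$ on PRI sketches of size $k$,*
$$\overline{\mathrm{VAR}}[g]\ge(1-\rho)(1-2/k)\,V_{k+\Delta}.$$

PROOF. Let $\nu=k+\Delta$ and $\eta=1/(2tk\omega)$. The hypothesis implies $k\ge16$ and $\Delta\ge8$. Let $\theta_j=\sup\{s:\lambda_{A_j}(s)\le\nu\}$, and order the sets so that $\theta_1\ge\dots\ge\theta_t$. Put $p_{ij}=F_i(\theta_j)$. We first show that
$$1/\pi_{ij}-1\ge(1-2/k)(1/p_{ij}-1).\tag{9}$$

This is trivial if $p_{ij}=1$, so assume $\theta_j<1/w_i$. For $\theta_j\le s\le1/w_i$, let $u(s)=\max\{1,s/(\omega\theta_j)\}$. Every key $i'$ has $F_{i'}(s)\ge s\min_{i''}w_{i''}\ge sw_{i'}/\omega$, and therefore $F_{i'}(s)\ge u(s)F_{i'}(\theta_j)$. For $l\ge j$ we have $\lambda_{A_l}(\theta_j)\ge\nu$, so $\lambda_{A_l}(s)\ge u(s)\nu$. The Chernoff bound gives
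$$\Pr[N_{A_l}(s)\le k+1]\le\exp\Big(-u(s)\frac{(\Delta-1)^2}{2\nu}\Big)\le\eta^{u(s)}.$$
Conditioning on $r_i=s$ and taking a union bound over $l$, we get
$$\pi_{ij}-p_{ij}\le tw_i\int_{\theta_j}^{1/w_i}\eta^{u(s)}ds\le\min\{t\eta(1-p_{ij}),\ 2t\omega\eta\,p_{ij}\}\le\frac{\min\{1-p_{ij},\,p_{ij}\}}k.$$
Thus $1-\pi_{ij}\ge(1-1/k)(1-p_{ij})$ and $\pi_{ij}\le(1+1/k)p_{ij}$. This proves (9).

Since $T_\nu(s)=\{A_j:\theta_j\ge s\}$, orthogonality of the $\delta_{ij}$ gives
$$\sum_jw_i^2\Big(\frac1{p_{ij}}-1\Big)\mathrm E[\delta_{ij}^2]=w_i\int_0^{1/w_i}\mathrm E\big(f_i-\mathrm E[f_i\mid x_i|T_\nu(s)]\big)^2\,\frac{ds}{s^2}.$$
By homogeneity, the conditional mean on the right is one function of the cell, common to all keys. Its value $m$ on a blank cell is at most $\rho$. Replacing this value by 0 raises the conditional squared error from $m(1-m)$ to $m$, which is a factor of at most $1/(1-\rho)$. The resulting function is a candidate in (3).

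The sum over $i$ of the last display is therefore at least $(1-\rho)V_\nu$. Lemma 6.1 and (9) finish the proof. □

Combining the two theorems shows that PIL, with $O(\sqrt{k\ln(2tk\omega)})$ extra keys per sketch, matches every unbiased estimator up to the stated factor and additive term. This includes estimators designed with full knowledge of the distribution of the data.

COROLLARY 6.3. *In the setting of Theorem 6.2, let $k'\ge16/\varepsilon$ satisfy $k'-\Delta_1(k')\ge k+\Delta_\omega(k)$. Then PIL on sketches of size $k'$ has*
$$\overline{\mathrm{VAR}}[a^{(\mathrm{PIL})}(I)]\le\frac{1+\varepsilon}{(1-\rho)(1-2/k)}\,\overline{\mathrm{VAR}}[g]+\frac{15\,\mathrm E[(d+1)W^2]}{(\varepsilon k')^2}.$$

**Resampling a fixed data set.** Take any data set in which the type of a key determines its weight, for example any unweighted data set. For an integer $M\ge2$, define its *resample* as follows. If $U$ has $n_z$ keys of type $z$, create $Mn_z$ keys of that type. Independently, each new key belongs to no set with probability $1-1/M$, and otherwise copies the memberships of a uniformly random type-$z$ key of $U$.

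The resample is homogeneous and $1/M$-sparse. It preserves the expected number of keys with each type and each nonzero membership vector, so it has the same $V_\nu$ as the original data. Theorem 6.2 thus bounds every unbiased estimator from below, on average over the resample, by the benchmark of the given data set.

**Unions.** For selections from a union there are no open cells, so $C(s)=\tilde R(s)$. By (4) and Lemma 5.5, the LCS estimator of [6] has variance at most $V_{k-\Delta_1(k)}+W^2/(k(k-1))$. It is therefore optimal in the same first-order sense on the queries to which it applies.

## 7. Necessity of the concessions

Unlike SCS and LCS, the pilot estimator has negative adjusted weights, and its guarantees have an additive term and a factor $1+\varepsilon$. We show that each is needed. All weights in this section are 1, and there is one type.

LEMMA 7.1 (negative adjusted weights). *For the query $A_1\cap A_2$, any nonnegative, unbiased and uncorrelated adjusted weights have $\mathrm{VAR}[a(I)]\ge|J|\big(|A_2|/(k+1)-1\big)$.*

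PROOF. We may assume $|A_2|>k$. Let $i\in J$. If $r_i>\tau_{A_2}$, deleting $i$ from $A_2$ leaves the sketches unchanged. After the deletion $a(i)$ has mean zero, so it is almost surely zero. On the original data, $a(i)$ thus has mean 1 and is supported on an event of probability $(k+1)/|A_2|$. Apply Cauchy–Schwarz and sum over $i\in J$. □

Section 8 shows that this bound can exceed $V_k$ by any factor.

LEMMA 7.2 (additive term). *For $1\le D<k$ there is a predicate such that every unbiased estimator has variance at least $DW^2/(36k^2)$ on some data set with $d\le D$ and with $V_\nu=0$ for all $\nu\ge1$.*

PROOF. Let $A_j=\{j\}$ for $j\le D$. Let $A_{D+1}$ contain $2k+1$ other keys, and each key $j\le D$ independently with probability $1/2$. The predicate is "in $A_{D+1}$ and in some other set."

Every realization has $d\le D$ and $W\le3k$. It also has $V_\nu=0$, because the singletons always belong to $T_\nu(s)$ and distinguish the keys $1,\dots,D$.

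In Lemma 6.1, for $j\le D$ we have $\delta_{j,D+1}^2=1/4$ and $\pi_{j,D+1}\le(k+1)/(2k+2)=1/2$. So some realization has variance at least $D/4$. □

LEMMA 7.3 (factor $1+\varepsilon$). *Consider the predicate "in $A_2$" with $\mathcal S=\{A_1,A_2\}$, and all data sets with $|A_1|=k<|A_2|$. Let $g$ be a function of the rank values in the two sketches. If on each of these data sets $g$ is unbiased and has at most the variance of SCS, then on each of them $g$ equals SCS almost surely.*

PROOF. Here $\tau=\tau_{A_2}$ and the SCS estimate is $k/\tau$. Let $h=g-k/\tau$, $n=|A_2|$ and $m=|A_1\cap A_2|$. We show by induction on $m$ that $h=0$ almost surely for all $n>k$.

Let $X\le m$ be the number of values shared by the ranks of $A_1$ and the $k+1$ smallest ranks of $A_2$. On $\{X=j\}$ the outcome has a density with respect to Lebesgue measure on its $2k+1-j$ distinct values. On $\{X=m\}$ this density is a positive constant times $(1-\tau)^{n-k-1}$.

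Hence, for $j<m$, the distribution on $\{X=j\}$ under $(n,m)$ is absolutely continuous with respect to the one under $(n,j)$. By induction, $h=0$ almost surely on $\{X<m\}$. Unbiasedness now gives
$$\int_{\{X=m\}}h\cdot(1-\tau)^{n-k-1}=0\qquad\text{for all }n>k.$$
A finite signed measure on $[0,1]$ that annihilates all polynomials is zero, so $\mathrm E[h\mid\tau]=0$. Thus $\mathrm{VAR}[g]=\mathrm{VAR}[k/\tau]+\mathrm E[h^2]$, which forces $h=0$. □

Now take $A_1\subset A_2$ and $n=\lceil(1+\alpha)k\rceil$, with $\alpha>0$ fixed and $k\to\infty$. SCS has variance $n(n-k)/(k-1)\sim\alpha(1+\alpha)k$. By (10) below, $V_{k-\Delta_1(k)}\sim\alpha^2k$, and the additive term of Theorem 5.6(c) is bounded. So for estimators that use only rank values, as PIL does here, exact dominance over SCS is incompatible with (c), even if $1+\varepsilon$ in (c) is replaced by any constant.

## 8. Improvement factors for distinct counts

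Let all weights be 1, and order the sets by their sizes $n_1\le\dots\le n_t$. Let $R_j$ be the value of $R(\{A_1,\dots,A_j\},s)$ for $s<1$, so that $R_0=|J|$ and $R_t=0$. Integrating (3) gives
$$V_\nu=\sum_{j=1}^t(R_{j-1}-R_j)\,\max\{0,\ n_j/\nu-1\}.\tag{10}$$
Each set is charged, at its own sampling rate, only for the part of the predicate that the smaller sets do not explain.

**The first-order term.** Fix $t$ and the number of types, and take $\varepsilon=k^{-1/3}$. By (10), $V_k\le W^2/k$ and $|V_{k\pm\Delta}-V_k|=O(W^2\Delta/k^2)$ for $\Delta=\Delta_1(k)$. Uniformly over data sets and predicates, PIL therefore has variance at most
$$V_k+O(W^2k^{-4/3}).$$
Every unbiased estimator has average variance at least $V_k-O(W^2k^{-4/3})$ on the resample with $M=k$.

**Intersections.** Let $J=A_1\cap A_2$ with $k<n_1\le n_2$, and let $\gamma=|J|/n_1>0$. Then $R_1=(1-\gamma)|J|$, so
$$V_k=|J|\Big(\frac{\gamma n_1+(1-\gamma)n_2}{k}-1\Big).$$
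CERT and SCS coincide on this query. Each key $i\in J$ has variance at least
$$\mathrm E[1/r_k(A_2\setminus\{i\})]-1=\frac{n_2-1}{k-1}-1\ge\frac{n_2}k-1.$$
As $k\to\infty$ with $\gamma$ and $n_1/n_2$ fixed and $n_1\ge2k$, PIL thus reduces their variance by a factor of at least
$$\frac{1-o(1)}{1-\gamma+\gamma n_1/n_2}.$$
For $\gamma=0.95$ and $n_2=20n_1$ the limit exceeds 10. For nested sets it is $n_2/n_1$, which is unbounded.

## 9. Related work

**Combinations of sketches.** SCS, LCS and the dominance relation between them are due to Cohen and Kaplan [6]. The Theta-sketch framework [9] extends the SCS rule to other ways of choosing thresholds. Ting's adaptive threshold sampling [17] gives general conditions for unbiasedness, including thresholds that are stopping times when the ranks are read in decreasing order. Lemma 3.1 reads the ranks in the same order.

**Per-key estimators.** Cohen, Kaplan and Sen [7] treat keys with several weights. Cohen and Kaplan [8] and Cohen [4] develop nonnegative estimators that are variance-competitive for a single key, and apply them to bottom-$k$ samples by rank conditioning. Formula (1) comes from [4]. These estimators do not predict one key's memberships from those of others, and Lemma 7.1 limits what nonnegative uncorrelated adjusted weights can gain on intersections.

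**Likelihood methods.** Maximum likelihood estimators for combinations appear in [12, 6]. Closest to our goal is Ting [16], who gives estimators for the sizes of unweighted unions and intersections that approximate an optimal procedure. Cohen, Katzir and Yehezkel [5] give an asymptotically efficient maximum likelihood estimator for the intersection of two unweighted sets, using sketches with one extreme value per hash function. We know of no earlier estimator that combines exact unbiasedness and zero covariances with finite-sample near-optimality for general predicates and weights.

**Statistical tools.** Correcting an inverse-probability estimate by predicted values is the difference estimator of survey sampling [2]. The form of (3) is that of the efficient variance for monotone missing data [14]. Counting the first draws exactly and estimating the remainder conditionally goes back to Raj [13]. Lemma 6.1 adapts the Godambe–Joshi bound [11] to partial observations whose thresholds depend on the data. Lemma 7.3 combines their inductive admissibility argument with the completeness of the threshold, which is also used in [3]. Stating optimality in terms of extra samples follows Szegedy [15].

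## 10. Conclusion

The dominance theorem for the long combination extends to all predicates. Keys on which the predicate cannot be evaluated can reduce the variance by a further unbounded factor, without introducing bias or covariances. The benchmark (3) gives the limit of this reduction to first order.

The results have limitations. The pilot estimator is analyzed for PRI and unweighted sketches, and we have not proved its variance bounds for weighted WS sketches. Its estimate can be negative; truncating it at zero does not increase the squared error but introduces bias. The lower bound is an average over homogeneous data and depends logarithmically on the ratio of the weights. We have not optimized the constants or the dependence on $\varepsilon$, and we report no experiments.

## References

[1] P. K. Andersen, Ø. Borgan, R. D. Gill, and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

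[2] C. M. Cassel, C. E. Särndal, and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 1976.

[3] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. *PODS*, 2014. arXiv:1306.3284.

[4] E. Cohen. Estimation for monotone sampling: competitiveness and customization. *PODC*, 2014. arXiv:1212.0243.

[5] R. Cohen, L. Katzir, and A. Yehezkel. A minimal variance estimator for the cardinality of big data set intersection. *KDD*, 2017. arXiv:1606.00996.

[6] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.

[7] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *VLDB*, 2009. arXiv:0906.4560.

[8] E. Cohen and H. Kaplan. What you can do with coordinated samples. *RANDOM*, 2013. arXiv:1206.5637.

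[9] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. *ICDT*, 2016. arXiv:1510.01455.

[10] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

[11] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 1965.

[12] P. Li and K. W. Church. A sketch algorithm for estimating two-way and multi-way associations. *Computational Linguistics*, 2007.

[13] D. Raj. Some estimators in sampling with varying probabilities without replacement. *J. Amer. Statist. Assoc.*, 1956.

[14] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 1994.

[15] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

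[16] D. Ting. Towards optimal cardinality estimation of unions and intersections with sketches. *KDD*, 2016.

[17] D. Ting. Adaptive threshold sampling. *SIGMOD*, 2022. arXiv:1708.04970.
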